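\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Second Thoughts:\\ Likelihood Ratios, Robust Efficiency, and Revenue\\ in Security-Bid Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeMarzo, Kremer and Skrzypacz (2005) show that the first-price auction with call options raises the most revenue among efficient symmetric security-bid mechanisms. In addition to monotone likelihood ratios, they assume that expected profit is log-supermodular. We ask which auction is best under strictly increasing likelihood ratios alone, in their model with i.i.d.\ private signals. Consider the symmetric sealed-bid auctions in which the highest bidder wins and pays a security that is continuous in the bids, and monotone and smooth in his own. Among those that have a unique increasing symmetric equilibrium in every environment, the \emph{second-price} auction with call options raises the most revenue, in each environment and for each type of the winner. Any auction in the class that matches it has the same payments almost surely. Under a regularity condition on the securities, a first-price auction belongs to the class if and only if the positive part of realized profit is log-supermodular, and net profit shares are then the best securities. Call options fail this test, and the failure can cost almost all the revenue. For every conditional density of payoffs defined for all non-negative signals, there is a distribution of signals under which each equilibrium of the first-price auction with call options raises an arbitrarily small fraction of the revenue of an equity auction and, with three or more bidders, of a cash auction.
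\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\itshape
In omni axiomate vero constituendo, major est vis instantiae negativae.\\[0.5ex]
\upshape In establishing any true axiom, the negative instance has the greater force.\\[0.5ex]
--- Francis Bacon, \emph{Novum Organum} (1620), Book~I, Aphorism~XLVI
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

Oil leases, companies and publishing rights are often paid for with a claim on the cash flow that they will produce. The seller of such an asset makes two choices: the securities in which bids are expressed, and the rule that turns bids into a payment. Both affect revenue, because a contingent payment is linked to the private information of the winner \citep{MilgromWeber1982,Hansen1985}. Both are also usually made with little knowledge of that information, beyond the fact that a higher signal is better news about the cash flow. The question is which auction the seller should use when this is all she knows.

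The classical answer is due to \citet{DKS2005}, henceforth DKS. Steeper securities raise more revenue, and the first-price auction with call options is the best of all symmetric mechanisms in which the highest type wins. This answer rests on two hypotheses of a different nature. One is the strict monotone likelihood ratio property (SMLRP), which concerns information only. The other, their Assumption~C, requires the expected profit of the winner to be log-supermodular in his bid and his signal. It is a joint condition on the securities and the information, and it makes first-price bids increase with the signal. \citet{Orrillo2026a} shows that the ranking by steepness needs no strictly increasing score. For first-price auctions he maintains Assumption~C, and he leaves open whether the comparison of formats holds under likelihood ratios alone. \citet[footnote~2]{AHW2015} report that they were unable to treat first-price auctions at their level of generality, which does without Assumption~C.

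This paper drops Assumption~C and finds a different answer. We call an auction \emph{robustly efficient} if it has exactly one increasing symmetric equilibrium in every environment that satisfies the SMLRP. The winner's security may depend on all the bids, provided that it is continuous in them, symmetric in the losing bids, and monotone and smooth in the winning bid. Our results are as follows.
\begin{itemize}
\item The second-price auction with call options raises the most revenue among robustly efficient auctions. This holds in each environment and for each type of the winner, and equality requires the same payments almost surely (Theorem~\ref{thm:main}). For a class of rules that contains first-price auctions and their mixtures with second-price auctions, uniqueness of the equilibrium is automatic (Proposition~\ref{prop:unique}).
\item A first-price auction with a regular ordered set of securities is robustly efficient if and only if the positive part of the winner's \emph{realized} profit is log-supermodular in the bid and the cash flow (Theorem~\ref{thm:char}). Debt, equity and shares of net profit satisfy this condition. Call options do not.
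\item Among these first-price auctions, the auction of net profit shares raises the most revenue in every environment (Theorem~\ref{thm:nps}). Making profitable bids steeper than net profit shares destroys robust efficiency (Corollary~\ref{cor:limit}).
\item Without Assumption~C the ranking by steepness can be reversed by an arbitrarily large factor (Theorem~\ref{thm:collapse}). Fix any conditional density with the SMLRP, defined for all non-negative signals. For a suitable distribution of signals, an equity auction extracts almost all of the first-best surplus, while every equilibrium of the first-price auction with call options realizes almost none of it.
\end{itemize}

The first result comes from a restriction that robust efficiency places on the cost of raising a bid. An auction can leave smaller rents than the second-price auction with call options by concentrating this cost on high cash flows, which higher types find more likely. The first-price auction with call options does so, since a lower strike costs nothing in the states below the strike. But a bidder whose advantage lies in the upper tail is then reluctant to compete. The equilibrium bids below a given type do not depend on the types above him, so we can attach such bidders at any point of a given environment, and a robustly efficient auction must sort them correctly. We show that this requirement removes the whole gain over the second-price auction.

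The comparison of securities by single crossing is that of DKS, and it rests on the variation-diminishing property of \citet{Karlin1968}. Log-supermodularity as a sufficient condition for monotone bidding goes back to \citet{MaskinRiley1984} and \citet{Athey2001,Athey2002}. DKS themselves point out that Assumption~C is restrictive: with lognormal payoffs it holds for debt, equity and equity levered by no more than the investment, whereas for call options they verify it numerically for particular parameters. The sufficiency part of Theorem~\ref{thm:char} belongs to this line of work. Its necessity part starts from the mere existence of increasing equilibria. It thereby differs from the characterizations of single crossing in \citet{KLR2024} and \citet{Orrillo2026b}, which concern preferences and best replies. Reversals of the ranking by steepness are known when the investment rises with the type \citep{CheKim2010}, under moral hazard \citep{KoganMorgan2010}, and when likelihood ratios are replaced by stochastic dominance \citep{AHW2015}. Theorem~\ref{thm:collapse} needs none of these changes, although, as in Che and Kim, revenue is lost because the wrong type wins. Profit sharing is studied by \citet{Reece1979} and \citet{AHW2013}. The demand for rules that do not depend on the environment is that of \citet{Wilson1987}. \citet{ChungEly2007} support dominant-strategy auctions by a worst-case revenue criterion, while our comparison holds environment by environment. We know of no earlier result that identifies the best robustly efficient security-bid auction.

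The analysis has limits. Bidders are symmetric and risk neutral, their signals are private and independent, and the investment is known. Efficiency is imposed, as in the comparison of mechanisms in DKS, so binding reserve prices are not considered, and a seller who knows the environment may do better than our bound. Outside the class of Proposition~\ref{prop:unique}, uniqueness of the increasing equilibrium is a hypothesis. Finally, nothing here contradicts DKS or \citet{Orrillo2026a}, whose first-price results are stated under Assumption~C.

\section{Definitions}

There are $n\ge2$ risk-neutral bidders. The winner invests $X>0$ and obtains a cash flow $Z\ge0$, and the losers neither pay nor receive anything. All densities are probability densities on $[0,\infty)$ with finite mean. We write
\[
\ip f\pi=\int_0^\infty f(z)\pi(z)\,dz,\qquad \|\pi\|=\int_0^\infty(1+z)|\pi(z)|\,dz ,
\]
and $f\ne0$ means that $f$ is non-zero on a set of positive measure.

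\begin{definition}\label{def:env}
An \emph{environment} is a family of densities $(\pi_t)_{t\in[0,1]}$ such that $\pi_t(z)$ is positive and continuous on $[0,1]\times(0,\infty)$, the map $t\mapsto\pi_t$ is continuous in $\|\cdot\|$, the ratio $\pi_T/\pi_t$ is strictly increasing whenever $t<T$ (the SMLRP), and the net value $v_t=\ip z{\pi_t}-X$ is positive.
\end{definition}

Types $t$ are independent and uniform on $[0,1]$, and the cash flow of type $t$ has density $\pi_t$. This is the model of DKS written in quantiles: if signals have distribution $F$ and cash flows have conditional density $k(z|v)$, then $\pi_t=k(\cdot|F^{-1}(t))$. The highest type among the rivals of a bidder has distribution $G(t)=t^{n-1}$.

A function $f$ satisfies \emph{weak single crossing} (WSC) if $f(z)>0$ implies $f(z')\ge0$ for all $z'>z$. We use the following form of the variation-diminishing property \citep[Theorem~1 and Remark~1]{Orrillo2026a}. If $f\ne0$ satisfies WSC and $f/(1+z)$ is bounded, then
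\begin{equation}\label{eq:sc}
\ip f{\pi_t}\ge0\ \text{ and }\ t<T\quad\Longrightarrow\quad\ip f{\pi_T}>0 .
\end{equation}
In particular, $\ip f{\pi_t}$ is non-decreasing in $t$ when $f$ is non-decreasing.

A \emph{feasible security} is a function $S$ with $0\le S(z)\le z$ such that $S(z)$ and $z-S(z)$ are non-decreasing. It is therefore $1$-Lipschitz.

\begin{definition}\label{def:auction}
In an \emph{auction}, bids lie in $[0,1]$, the highest bid wins, and ties are broken uniformly. A winner who bids $b$ against $y\in[0,1]^{n-1}$ pays a feasible security $S(b,y)=S(b,y;\cdot)$, where:
\begin{enumerate}
\item[(A1)] for each $z$, $S(b,y;z)$ is continuous in $(b,y)$, symmetric in $y$ and non-decreasing in $b$;
\item[(A2)] there is a measurable $S_b(b,y;z)\ge0$, with $S_b/(1+z)$ bounded when $b$ ranges over a compact subset of $(0,1)$, such that, for every density $\pi$ and $0<b<1$, $\ip{S_b(b,y)}\pi$ is the derivative of $\ip{S(b,y)}\pi$ in $b$ and is continuous in $(b,y)$.
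\end{enumerate}
The winner's \emph{realized profit} is $w(b,y;z)=z-X-S(b,y;z)$.
\end{definition}

\begin{definition}
An \emph{increasing equilibrium} is a strictly increasing $\beta:(0,1)\to[0,1]$ such that $\beta(t)$ is optimal for each type $t$ when all rivals use $\beta$. Equilibria that agree almost everywhere are identified. An auction is \emph{robustly efficient} if it has exactly one increasing equilibrium in every environment.
\end{definition}

Uniqueness keeps the choice of equilibrium from acting as a choice of format. Without it, a rule could assign one range of bids to a first-price auction and another to a second-price auction, and knowledge of the environment could enter through the selection of the range. The revenue of a robustly efficient auction always refers to its increasing equilibrium.

\begin{definition}
A \emph{regular ordered set} is a family of feasible securities $S(s)$, $s\in[0,1]$, that satisfies (A1) and (A2) as a function of $s$, with derivative $S_s(s)\ne0$ for $0<s<1$, and such that $S(0)=0$, $S(1;z)\ge(z-X)^+$, and in every environment $\ip{S_s(s)}{\pi_t}$ is locally Lipschitz in $s\in(0,1)$, uniformly in $t$. Its \emph{first-price auction} has the rule $S(b)$, and its \emph{second-price auction} has the rule $S(\max_iy_i)$.
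\end{definition}

\begin{example}
The following are regular ordered sets: debt, $\min\{z,s/(1-s)\}$; equity, $sz$; \emph{net profit shares}, $s(z-X)^+$; and call options, $(z-\kappa)^+$ with strike $\kappa=(1-s)/s\in[0,\infty]$. For debt and call options the Lipschitz condition holds because $\pi_t(z)$ is bounded on compact subsets of $[0,1]\times(0,\infty)$.
\end{example}

\section{Rents and robust efficiency}

Fix an auction, an environment and an increasing equilibrium $\beta$. For a vector $\tau$ of types, $\beta(\tau)$ is the vector of their bids and $\tau^*$ is its largest type. Define the following functions of $z$:
\begin{gather*}
W_t=\int_{(0,t)^{n-1}}w\big(\beta(t),\beta(\tau)\big)\,d\tau,\qquad
C_t=\int_{(0,t)^{n-1}}S_b\big(\beta(t),\beta(\tau)\big)\,d\tau,\\
A_t=\frac1{t^{n-2}}\int_{(0,t)^{n-2}}w\big(\beta(t),(\beta(t),\beta(\tau))\big)\,d\tau ,
\end{gather*}
with $A_t=w(\beta(t),\beta(t))$ if $n=2$. A bidder with density $\pi$ who bids $\beta(t)$ obtains $\ip{W_t}\pi$. The rent of type $T$ is $U(T)=\ip{W_T}{\pi_T}$, and expected revenue given that the winner has type $T$ is $v_T-U(T)/G(T)$. To compare revenues it is thus enough to compare rents.

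The function $A_t$ is the profit from winning at a tie, and $C_t$ is the marginal cost of a higher bid against the rivals who are already beaten. By feasibility and (A2),
\begin{equation}\label{eq:basic}
A_t\text{ is non-decreasing},\qquad A_t(z)\le z-X,\qquad C_t\ge0 .
\end{equation}

\begin{lemma}[Decomposition of rents]\label{lem:rent}
Let $\lambda_t=\ip{A_t}{\pi_t}/\ip{C_t}{\pi_t}$ if $C_t\ne0$ and $\lambda_t=0$ otherwise, and let $D_t=A_t-\lambda_tC_t$. Then $\lambda_t\ge0$ and $\ip{D_t}{\pi_t}=0$ for almost every $t$, and
\[
U(T)=\int_0^T\ip{D_t}{\pi_T}\,dG(t)\qquad\text{for every }T\in(0,1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: accounting.} Let $H(b)$ be the measure of $\{t:\beta(t)<b\}$. Then $H$ is continuous and $H(\beta(t))=t$. Put $\Gamma_b=\int_{(0,H(b))^{n-1}}S_b(b,\beta(\tau))\,d\tau$, so that $\Gamma_{\beta(t)}=C_t$. For every density $\pi$, (A2) and Tonelli's theorem give
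\begin{equation}\label{eq:own}
\int_{(0,T)^{n-1}}\big\langle S(\beta(T),\beta(\tau))-S(\beta(\tau^*),\beta(\tau)),\pi\big\rangle\,d\tau=\int_0^{\beta(T)}\ip{\Gamma_b}\pi\,db .
\end{equation}
By symmetry, the integral of $w(\beta(\tau^*),\beta(\tau))$ over $(0,T)^{n-1}$ is $\int_0^TA_t\,dG(t)$. Hence
\begin{equation}\label{eq:W}
\ip{W_T}\pi=\int_0^T\ip{A_t}\pi\,dG(t)-\int_0^{\beta(T)}\ip{\Gamma_b}\pi\,db .
\end{equation}

\emph{Step 2: incentives.} For $t<t'$, neither type gains by imitating the other:
\[
\ip{W_{t'}-W_t}{\pi_t}\le0\le\ip{W_{t'}-W_t}{\pi_{t'}} .
\]
Insert \eqref{eq:W} and add these inequalities over a partition of $[t_1,t_2]\subset(0,1)$. On the relevant ranges $A_t/(1+z)$ and $\Gamma_b/(1+z)$ are bounded, and $t\mapsto\pi_t$ is uniformly continuous. The two sums therefore have the same limit as the mesh tends to zero, and this limit must be zero:
\begin{equation}\label{eq:foc}
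\int_{t_1}^{t_2}\ip{A_t}{\pi_t}\,dG(t)=\int_{\beta(t_1)}^{\beta(t_2)}\ip{\Gamma_b}{\pi_{H(b)}}\,db .
\end{equation}

\emph{Step 3: change of variable.} The left side of \eqref{eq:foc} is continuous in $t_1$ and $t_2$. Since $\Gamma_b\ge0$ and the densities are positive, $\Gamma_b$ vanishes almost everywhere for almost every $b$ in an interval skipped by a jump of $\beta$. It also vanishes for $b<\beta(0+)$. Let $\gamma$ be the image under $H$ of Lebesgue measure on the range of $\beta$. The last integral in \eqref{eq:W} then equals $\int_0^T\ip{C_t}\pi\,d\gamma(t)$, and \eqref{eq:foc} becomes the equality of measures
\begin{equation}\label{eq:meas}
\ip{A_t}{\pi_t}\,dG(t)=\ip{C_t}{\pi_t}\,d\gamma(t).
\end{equation}
On the set of types with $C_t\ne0$ this says that $d\gamma=\lambda_t\,dG$. On its complement it says that $\ip{A_t}{\pi_t}=0$ almost everywhere. The first two claims follow. Moreover, the right side of \eqref{eq:own} equals $\int_0^T\lambda_t\ip{C_t}\pi\,dG(t)$, and \eqref{eq:W} gives the formula for $U$.
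\end{proof}

Lemma~\ref{lem:rent} holds in any increasing equilibrium. The next lemma uses robust efficiency. It says that the ratio of benefit to cost at the bid $\beta(t)$ must rise in the likelihood ratio order, even among densities that no type in the environment has. Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

\begin{lemma}[Test types]\label{lem:test}
Let the auction be robustly efficient and let $\beta$ be continuous at $t\in(0,1)$. Let $\phi_1,\phi_2$ be bounded, smooth and non-decreasing, and let $\mu$ and $\nu$ be the densities proportional to $\pi_te^{\phi_1}$ and $\pi_te^{\phi_1+\phi_2}$. Then
\begin{equation}\label{eq:test}
\ip{A_t}\mu\,\ip{C_t}\nu\le\ip{A_t}\nu\,\ip{C_t}\mu .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $C_t\ne0$, so that $\ip{C_t}\mu$ and $\ip{C_t}\nu$ are positive. We use environments whose types are uniform on an interval $[0,\bar t\,]$. Rescaling the types brings them under Definition~\ref{def:env}, and we multiply payoffs by $\bar t^{\,n-1}$, so that they remain integrals with respect to $d\tau$.

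\emph{Step 1: a new upper end.} For small $\eps>0$ and $\tau\in[0,t+3\eps]$, let
\[
\pi^\eps_\tau\ \propto\ \pi_\tau\exp\Big[\chi\Big(\frac{\tau-t}\eps\Big)\phi_1+\chi\Big(\frac{\tau-t}\eps-1\Big)\phi_2\Big].
\]
Each likelihood ratio is multiplied by a positive non-decreasing function, so this is an environment. It agrees with the original one on $[0,t]$. Let $\beta^\eps$ be its increasing equilibrium. Put $t_j=t+j\eps$ and $b_j=\beta^\eps(t_j)$ for $j=1,2$, and $b_0=\beta(t)$. As $\eps\to0$, the densities $\mu^\eps=\pi^\eps_{t_1}$ and $\nu^\eps=\pi^\eps_{t_2}$ converge in norm to $\mu$ and $\nu$.

\emph{Step 2: lower bids do not move.} The restriction of $\beta$ to $(0,t)$ is an equilibrium of the environment $(\pi_\tau)_{\tau\in[0,t]}$. Indeed, bids up to $\beta(t-)$ yield the same payoffs as before. The bid $\beta(t-)$ now wins for sure, so by (A1) no higher bid does better. The same argument applies to $\beta^\eps$. By uniqueness, $\beta^\eps=\beta$ almost everywhere on $(0,t)$. In particular $\beta^\eps(t-)=b_0<b_1<b_2$.

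\emph{Step 3: the new bids are close to $b_0$.} Type $t_2$ could bid $b_0$, and would then give up a set of rival profiles of measure $O(\eps)$. Hence
\[
\int_{(0,t)^{n-1}}\big\langle S(b_2,\beta(\tau))-S(b_0,\beta(\tau)),\nu^\eps\big\rangle\,d\tau\le O(\eps).
\]
As a function of $b_2$, the left side is non-decreasing. By (A2), for small $\eps$ its derivative exceeds $\frac12\ip{C_t}\nu$ on a neighbourhood of $b_0$ that does not depend on $\eps$. Thus $b_2-b_0=O(\eps)$.

\emph{Step 4: sorting.} Raising the bid from $b_1$ to $b_2$ adds the rival profiles in $(0,t_2)^{n-1}\setminus(0,t_1)^{n-1}$. Apart from a set of measure $O(\eps^2)$, these have one type in $(t_1,t_2)$, whose bid tends to $b_0$, and all other types in $(0,t)$. It also raises the payment on $(0,t_1)^{n-1}$. By (A1), (A2) and Steps~2 and~3, the gain to type $t_1$ is
\[
\eps\,G'(t)\ip{A_t}\mu-(b_2-b_1)\ip{C_t}\mu+o(\eps),
\]
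and the gain to type $t_2$ is the same expression with $\nu$ in place of $\mu$. The first gain is non-positive and the second is non-negative. Therefore
\[
G'(t)\frac{\ip{A_t}\mu}{\ip{C_t}\mu}\le\liminf_{\eps\to0}\frac{b_2-b_1}\eps\le G'(t)\frac{\ip{A_t}\nu}{\ip{C_t}\nu},
\]
which is \eqref{eq:test}.
\end{proof}

\section{The best robustly efficient auction}

Let $\kappa_t$ be the strike at which type $t$ breaks even, and let $m_t$ be the realized profit at that strike:
\[
m_t(z)=\min\{z,\kappa_t\}-X,\qquad\ip{m_t}{\pi_t}=0 .
\]
Since $v_t>0$ and $\pi_t$ is positive, $\kappa_t$ is unique and $X<\kappa_t<\infty$. By \eqref{eq:sc} it is strictly decreasing in $t$. In the second-price auction with call options it is a dominant strategy to bid the strike $\kappa_t$ (DKS, Lemma~2). In that auction $C_t=0$, so by Lemma~\ref{lem:rent} almost every type bids this strike in any increasing equilibrium. The auction is therefore robustly efficient, and its rents are
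\[
U^*(T)=\int_0^T\ip{m_t}{\pi_T}\,dG(t).
\]

\begin{theorem}\label{thm:main}
For every robustly efficient auction, every environment and every $T\in(0,1)$,
\[
U(T)\ge U^*(T).
\]
That is, given the type of the winner, expected revenue is at most that of the second-price auction with call options. Equality holds if and only if $S(\beta(T),\beta(\tau))$ is the call option with strike $\kappa_{\tau^*}$ for almost every $\tau\in(0,T)^{n-1}$.
\end{theorem}

\begin{proof}
Fix $t<T$ such that $\beta$ is continuous at $t$, $\lambda_t\ge0$ and $\ip{D_t}{\pi_t}=0$. Almost every $t$ qualifies. For $x\ge0$, let $a(x)$, $c(x)$, $d(x)$ and $m(x)$ be the expectations of $A_t$, $C_t$, $D_t$ and $m_t$ under $\pi_t$, conditional on $Z>x$. These functions are continuous, $d=a-\lambda_tc$, and $d(0)=m(0)=0$.

\emph{Step 1: $d$ is non-decreasing.} For $0\le x<x'$, apply Lemma~\ref{lem:test} with $\phi_1=j\chi(j(z-x))$ and $\phi_2=j\chi(j(z-x'))$. As $j\to\infty$, $e^{\phi_1-j}$ and $e^{\phi_1+\phi_2-2j}$ converge boundedly to the indicators of $\{z>x\}$ and $\{z>x'\}$. Hence
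\begin{equation}\label{eq:tail}
a(x)\,c(x')\le a(x')\,c(x).
\end{equation}
The function $a$ is non-decreasing because $A_t$ is, and this settles the case $\lambda_t=0$. If $\lambda_t>0$, then $a\ge a(0)=\lambda_tc(0)>0$, and $c/a$ is non-increasing by \eqref{eq:tail}. The function $1-\lambda_tc/a$ thus starts at zero and is non-decreasing. So $d=a\,(1-\lambda_tc/a)$ is a product of non-negative non-decreasing functions.

\emph{Step 2: $d\ge m$.} By \eqref{eq:basic}, $D_t\le z-X=m_t$ on $[0,\kappa_t]$. Both $D_t$ and $m_t$ have mean zero under $\pi_t$, so for $x\le\kappa_t$,
\[
\Phi(x)\equiv\int_x^\infty(D_t-m_t)\,\pi_t\,dz=\int_0^x(m_t-D_t)\,\pi_t\,dz\ge0 .
\]
For $x>\kappa_t$, Step~1 gives $d(x)\ge d(\kappa_t)\ge m(\kappa_t)=\kappa_t-X=m(x)$. Hence $\Phi\ge0$ everywhere.

\emph{Step 3: from tails to higher types.} The ratio $R=\pi_T/\pi_t$ is continuous and strictly increasing on $(0,\infty)$. Write $R(z)=R(0+)+\int_0^zdR(x)$. Since $\Phi(0)=0$ and $D_t-m_t$ is integrable under $\pi_T$, Fubini's theorem gives
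\begin{equation}\label{eq:layer}
\ip{D_t-m_t}{\pi_T}=\int_0^\infty\Phi(x)\,dR(x)\ge0 .
\end{equation}
Integrating over $t$ and using Lemma~\ref{lem:rent}, we obtain $U(T)\ge U^*(T)$.

\emph{Step 4: equality.} The stated payments clearly give equality. Conversely, let $U(T)=U^*(T)$. Then \eqref{eq:layer} is an equality for almost every $t<T$. As $\Phi$ is continuous and $R$ is strictly increasing, $\Phi\equiv0$, and so $D_t=m_t$ almost everywhere.

Suppose that $\lambda_t>0$. By \eqref{eq:basic}, $A_t=z-X$ and $C_t=0$ almost everywhere on $[0,\kappa_t]$. For $X<x<\kappa_t$ we then have
\[
\frac{c(x)}{a(x)}=\frac{\ip{C_t}{\pi_t}}{\int_x^\infty A_t\,\pi_t\,dz}.
\]
The numerator is positive, and the denominator is positive and strictly decreasing on this interval. This contradicts \eqref{eq:tail}. Hence $\lambda_t=0$ and $A_t=m_t$ for almost every $t<T$.

The first of these equalities makes the right side of \eqref{eq:own} vanish, by Step~3 of the proof of Lemma~\ref{lem:rent}. Thus $S(\beta(T),\beta(\tau))=S(\beta(\tau^*),\beta(\tau))$ for almost every $\tau$. The second says that, given $\tau^*=t$, the securities $S(\beta(\tau^*),\beta(\tau))$ average to $(z-\kappa_t)^+$. Almost all of them therefore vanish at $\kappa_t$. Being non-decreasing and $1$-Lipschitz, they are at most $(z-\kappa_t)^+$, and so they equal it.
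\end{proof}

We next show that uniqueness need not be assumed for a natural class of rules. Results of this kind for bidding games are familiar from \citet{MaskinRiley1984} and \citet{LizzeriPersico2000}.

\begin{proposition}[Uniqueness]\label{prop:unique}
Suppose that the rule $S(b,y)$ depends only on the winning bid $b$ and the highest losing bid $y$, is non-decreasing in $y$, and satisfies $S(0,0)=0$. Suppose also that $S_b(b,y)\ne0$ on $(0,1)^2$, and that in every environment $\ip{S_b(b,y)}{\pi_t}$ is locally Lipschitz on $(0,1)^2$, uniformly in $t$. Then each environment has at most one increasing equilibrium. It is continuous, and $\beta(0+)$ is the unique root of $\ip{w(b,b)}{\pi_0}=0$.
\end{proposition}

\begin{proof}
Let $u(b,t)=\ip{w(b,b)}{\pi_t}$, which is strictly decreasing in $b$. In the proof of Lemma~\ref{lem:rent} we now have $\Gamma_b\ne0$ for $\beta(0+)<b<1$, so $\beta$ has no jumps and $d\gamma=d\beta$. By \eqref{eq:meas}, $\beta$ is continuously differentiable, with
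\[
\beta'(t)=\frac{n-1}t\,\frac{u(\beta(t),t)}{c_\beta(t)},\qquad c_\beta(t)=\frac1{G(t)}\int_0^t\ip{S_b(\beta(t),\beta(\tau))}{\pi_t}\,dG(\tau).
\]
In particular $u(\beta(0+),0)\ge0$. If this number were positive, then $\ip{W_T}{\pi_0}>0$ for some small $T$, and types near $0$, whose rents tend to zero, would imitate $T$. Hence $\beta(0+)$ is the root of $u(\cdot,0)$. It is positive because $u(0,0)=v_0>0$.

Let $\tilde\beta$ be another increasing equilibrium, $\delta=\beta-\tilde\beta$ and $\Delta(t)=\sup_{\tau\le t}|\delta(\tau)|$. Fix $T<1$. On $(0,T]$ both strategies stay in a compact subinterval of $(0,1)$, on whose square $\ip{S_b}{\pi_t}$ is Lipschitz and bounded away from zero. Thus $|1/c_\beta-1/c_{\tilde\beta}|$ is at most a constant times $\Delta$. Also, $u(\beta(t),t)-u(\tilde\beta(t),t)$ has the sign opposite to $\delta(t)$, and its size is at least a positive constant times $|\delta(t)|$. So there are $k_1,k_2>0$ such that, wherever $\delta(t)\ne0$,
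\[
|\delta|'(t)\le\frac{n-1}t\Big[-k_1|\delta(t)|+k_2\,u(\tilde\beta(t),t)\,\Delta(t)\Big].
\]
Choose $t_1\in(0,T)$ with $k_2u(\tilde\beta(t),t)<k_1$ on $(0,t_1]$. Since $\delta(0+)=0$, a positive value of $\Delta(t_1)$ would be attained at some point of $(0,t_1]$. There $|\delta|'\ge0$, whereas the displayed bound is negative. Hence $\Delta(t_1)=0$. On $[t_1,T]$ the bound gives $\Delta(t)\le k\int_{t_1}^t\Delta$ for a constant $k$, and Gronwall's inequality gives $\Delta(T)=0$.
\end{proof}

For these rules, Theorem~\ref{thm:main} applies as soon as an increasing equilibrium exists in every environment.

\begin{example}[Mixed formats]
Let $S(b,y;z)=(\theta b+(1-\theta)y)z$, with $0<\theta\le1$. The payoffs of type $t$ are $X+v_t$ times those of a cash auction with value $e_t=v_t/(X+v_t)$. The strategy $\beta(t)=G(t)^{-1/\theta}\int_0^te_\tau\,d(G^{1/\theta})(\tau)$ gives the expected cash payment $\int_0^te_\tau\,dG(\tau)$, and is therefore an increasing equilibrium. By Proposition~\ref{prop:unique} the auction is robustly efficient.
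\end{example}

\begin{remark}[The comparison of formats in DKS]
Suppose that the first-price auction with call options has an increasing equilibrium in a given environment. A type $t>0$ earns a positive rent, since he can imitate a lower type, so he bids a strike $\kappa>\kappa_t$. Then $D_t=\min\{z,\kappa\}-X-\lambda\mathbf 1_{\{z>\kappa\}}$ for some $\lambda>0$. The difference $m_t-D_t$ is first zero, then negative, then constant, and it has mean zero under $\pi_t$. By \eqref{eq:sc} and Lemma~\ref{lem:rent}, $U<U^*$. This is the advantage of the first-price format found by DKS. It comes from the drop of $D_t$ at the strike. By Theorem~\ref{thm:main}, no robustly efficient auction has such an advantage in even one environment.
\end{remark}

\begin{remark}[Scores]
The environments used in Lemma~\ref{lem:test} inherit the condition $\partial_t\partial_z\log\pi_t(z)>0$ from the given one. Theorem~\ref{thm:main} therefore remains true if this condition is added to Definition~\ref{def:env}. The result does not come from the gap between likelihood ratios and scores described by \citet{Orrillo2026a}.
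\end{remark}

\section{First-price auctions}

In this section $S(s)$ is a regular ordered set, $w(s;z)=z-X-S(s;z)$ and $u(s,t)=\ip{w(s)}{\pi_t}$. The function $u$ is continuous and strictly decreasing in $s$, with $u(0,t)>0>u(1,t)$. By \eqref{eq:sc}, $u(s,t)\ge0$ implies $u(s,T)>0$ for $T>t$.

\subsection{Existence of equilibrium}

Without Assumption~C, equilibrium bids need not be monotone. An equilibrium still exists, by the usual passage from finite sets of bids \citep{MilgromWeber1985,Athey2001}.

\begin{lemma}\label{lem:exist}
In every environment, the first-price auction with a regular ordered set has a symmetric equilibrium, possibly in mixed strategies, whose distribution of bids is continuous.
\end{lemma}

\begin{proof}
Restrict bids to $\{0,1/j,\dots,1\}$. Map each distribution of rival bids to the set of distributions generated by mixed best replies. This correspondence has non-empty convex values and a closed graph, so Kakutani's theorem gives a symmetric equilibrium. Let $(t_j,s_j)$ be a random type and its bid, and let $q_j(\cdot)$ be the probability of winning. Then $E\,q_j(s_j)=1/n$. Almost surely $q_j(s_j)>0$, and hence $u(s_j,t_j)\ge0$. By compactness and Skorokhod's representation, we may assume that $(t_j,s_j)\to(t,s)$ almost surely along a subsequence. Let $H$ be the distribution function of $s$. Almost surely $u(s,t)\ge0$ and
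\[
H(s-)^{n-1}\le\liminf q_j(s_j)\le\limsup q_j(s_j)\le H(s)^{n-1}.
\]
Moreover, almost surely,
\begin{equation}\label{eq:dev}
\liminf q_j(s_j)\,u(s_j,t_j)\ge H(r)^{n-1}u(r,t)\qquad\text{for all }r\in[0,1].
\end{equation}
This is clear if $u(r,t)\le0$. Otherwise $r<1$, and we compare $s_j$ with grid points that tend to some $r'>r$, and then let $r'\downarrow r$.

Taking $r=s$ shows that $q_j(s_j)\to H(s)^{n-1}$ when $u(s,t)>0$. The same limit holds when $s$ is not an atom of $H$. The remaining event is null, since there are countably many atoms and $u(r,\cdot)$ has at most one zero for each $r$. Hence $E\,H(s)^{n-1}=1/n$. The left side is the probability that the first of $n$ independent draws from $H$ is weakly the highest, which exceeds $1/n$ if $H$ has an atom. So $H$ is continuous, and \eqref{eq:dev} says that $s$ is almost surely a best reply of type $t$ to $H$.
\end{proof}

\subsection{Robustly efficient sets of securities}

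\begin{theorem}\label{thm:char}
For the first-price auction with a regular ordered set, the following are equivalent:
\begin{enumerate}
\item[(i)] there is an increasing equilibrium in every environment;
\item[(ii)] the auction is robustly efficient;
\item[(iii)] the positive part of realized profit is log-supermodular: for $s<s'$ and $z_1<z_2$,
\[
w^+(s;z_1)\,w^+(s';z_2)\ge w^+(s;z_2)\,w^+(s';z_1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). This is Proposition~\ref{prop:unique}.

(ii)$\Rightarrow$(iii). The inequality is trivial unless $w(s';z_1)>0$, so assume this. Let $\mu$ and $\nu$ be the normal densities with means $z_1$ and $z_2$ and variance $\sigma^2$, conditioned on $[0,\infty)$. Take $\sigma$ so small that $\ip{w(s')}\mu>0$. Note that $\nu\propto\mu e^{cz}$ with $c>0$.

Fix $r\in(s,s')$ and consider $\pi_t\propto\mu\exp[-a(1-t)\arctan z]$. The number $\ip{w(r)}{\pi_0}$ is positive at $a=0$ and tends to $-X$ as $a\to\infty$, so it vanishes at some $a>0$. For that $a$ we have $v_0=\ip{S(r)}{\pi_0}>0$, and $(\pi_t)$ is an environment. By Proposition~\ref{prop:unique}, its equilibrium $\beta$ is continuous and $\beta(0+)=r$.

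Here $A_t=w(\beta(t))$ and $C_t=G(t)S_s(\beta(t))$. Apply Lemma~\ref{lem:test} with $\phi_1=a(1-t)\arctan z$ and $\phi_2=cj\tanh(z/j)$. Divide by $G(t)$, let $t\to0$, and then let $j\to\infty$. The result is
\[
\ip{w(r)}\mu\,\ip{S_s(r)}\nu\le\ip{w(r)}\nu\,\ip{S_s(r)}\mu .
\]
Since $r$ was arbitrary, $\ip{w(r)}\nu/\ip{w(r)}\mu$ has a non-negative derivative on $(s,s')$. Comparing its values at $s$ and $s'$ and letting $\sigma\to0$ gives (iii).

(iii)$\Rightarrow$(i). For $s<s'$,
\begin{equation}\label{eq:ratio}
w(s';z)/w(s;z)\ \text{ is non-decreasing on }\{z:w(s;z)>0\}.
\end{equation}
Where the numerator is positive this is (iii). On the initial segment where it is not, the claim holds because both functions are non-decreasing.

Let $0<q<q'$ and $f=q'w(s')-qw(s)$. Since $w(s')\le w(s)$, the inequality $f(z)>0$ requires $w(s';z)>0$, and by \eqref{eq:ratio} it then persists to the right of $z$. So $f$ satisfies WSC. Also $f\ne0$, because $f$ is continuous and $f(0)<0$.

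Take the equilibrium of Lemma~\ref{lem:exist}, with distribution of bids $H$. Each type $t>0$ has a best reply, and it yields a positive payoff, because he can imitate a lower type who wins with positive probability and does not make a loss. Suppose that $s'$ is optimal for $t>0$ and that $s<s'$ is optimal for $T>t$. Then $q=H(s)^{n-1}$ and $q'=H(s')^{n-1}$ satisfy $0<q<q'$, and $\ip f{\pi_t}\ge0\ge\ip f{\pi_T}$. This contradicts \eqref{eq:sc}. Every selection $\beta$ of best replies is therefore non-decreasing, and the best reply is unique for all but countably many types. Hence $\beta$ generates $H$. It is strictly increasing because $H$ is continuous.
\end{proof}

Condition (iii) is Assumption~C, in weak form, imposed on realized rather than expected profit, and no distribution enters it. For debt, equity and net profit shares with $s<1$, $w^+(s;z)$ has the form $\rho(s)(z-\zeta(s))^+$ with $\zeta$ non-decreasing, so (iii) holds. For call options with strikes $X<\kappa'<\kappa$, the ratio in \eqref{eq:ratio} equals $1$ on $(X,\kappa']$ and is smaller afterwards, so (iii) fails.

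Let $N_t(z)=z-X-\alpha_t(z-X)^+$, where $\alpha_t=v_t/\ip{(z-X)^+}{\pi_t}\in(0,1)$ is the net profit share at which type $t$ breaks even.

\begin{theorem}\label{thm:nps}
If a regular ordered set satisfies the conditions of Theorem~\ref{thm:char}, then in every environment the rents in its first-price auction satisfy
\[
U(T)\ge\int_0^T\ip{N_t}{\pi_T}\,dG(t)\qquad\text{for all }T\in(0,1),
\]
with equality for net profit shares. Among these first-price auctions, the auction of net profit shares therefore raises the most revenue for each type of the winner.
\end{theorem}

\begin{proof}
Let $t<T$ and $s=\beta(t)$. The function in Lemma~\ref{lem:rent} is
\[
D_t=w(s)-\frac{u(s,t)}{\ip{S_s(s)}{\pi_t}}\,S_s(s).
\]
For net profit shares it has the form $z-X-\alpha(z-X)^+$ and has mean zero under $\pi_t$, so $D_t=N_t$. For a general set and small $h>0$, put
\[
D^h=w(s)-\lambda\big[w(s)-w(s+h)\big],\qquad\lambda=\frac{u(s,t)}{u(s,t)-u(s+h,t)}\ge0 .
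\]
Then $\ip{D^h}{\pi_t}=0$ and $D^h\le w(s)\le z-X$. Suppose that $D^h(z)>N_t(z)$. Then $z>X$ and $w(s;z)\ge D^h(z)>0$. As $w(0;z)=z-X$,
\[
1-\alpha_t<\frac{D^h(z)}{z-X}=\frac{w(s;z)}{w(0;z)}\Big[1-\lambda+\lambda\,\frac{w(s+h;z)}{w(s;z)}\Big].
\]
Both factors are positive at $z$, and by \eqref{eq:ratio} they are non-decreasing from there on. So the inequality persists, and $D^h-N_t$ satisfies WSC. By \eqref{eq:sc}, $\ip{D^h}{\pi_T}\ge\ip{N_t}{\pi_T}$. As $h\to0$ the left side tends to $\ip{D_t}{\pi_T}$, and Lemma~\ref{lem:rent} completes the proof.
\end{proof}

\begin{corollary}[The limit of steepness]\label{cor:limit}
Let a regular ordered set satisfy the conditions of Theorem~\ref{thm:char}, and let $s$ be a bid with $w(s;z)>0$ for some $z$. If $S(s)-\alpha(z-X)^+$ satisfies WSC for every $\alpha\in[0,1]$, then $S(s)$ is a net profit share.
\end{corollary}

\begin{proof}
By \eqref{eq:ratio}, $S(s;z)/(z-X)=1-w(s;z)/w(0;z)$ is non-increasing on $(X,\infty)$, with a limit in $[0,1)$. If it were not constant, an $\alpha$ slightly above the limit would violate WSC. So it is constant, and continuity and monotonicity give $S(s)=0$ on $[0,X]$.
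\end{proof}

\subsection{The SMLRP does not imply the ranking of revenues}

Theorem~\ref{thm:char} shows that the first-price auction with call options has no increasing equilibrium in some environments. It does not say how much is lost, or whether an unusual conditional density is needed. We now fix any densities $k(\cdot|v)$, $v\in[0,\infty)$, with mean $X+v$ and with the positivity, continuity and likelihood ratio properties of Definition~\ref{def:env}. Exponential densities are an example, and so are lognormal densities with a common variance of $\log Z$. Let $V_{(1)}$ and $V_{(2)}$ be the highest and second highest signals. Then $EV_{(1)}$ is the first-best surplus, and $EV_{(2)}$ is the revenue of a standard cash auction.

\begin{theorem}\label{thm:collapse}
For every such $k$, every $n\ge2$ and every $\eps>0$, there is a distribution of signals, with a smooth positive density on a compact interval in $(0,\infty)$, such that:
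\begin{enumerate}
\item[(a)] the first-price auction with call options has an equilibrium, and in every Bayes--Nash equilibrium, including mixed and asymmetric ones, expected surplus and expected revenue are at most $\eps\,EV_{(1)}$; if $n\ge3$, they are at most $\eps\,EV_{(2)}$;
\item[(b)] the first-price auctions with equity and with net profit shares, and the second-price auction with call options, each raise at least $(1-\eps)EV_{(1)}$ in their increasing equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify bids with strikes, so that the lowest strike wins. The expected profit from winning is
\[
P(\kappa,v)=E[\min\{Z,\kappa\}\,|\,v]-X=v-E[(Z-\kappa)^+\,|\,v].
\]
It is non-decreasing in both arguments, and the last expectation is non-decreasing in $v$.

\emph{Step 1: the distribution.} Fix $p\in(0,\frac13)$ and $M>0$. Choose, in this order,
\begin{align*}
&\kappa_1<\infty&&\text{with }E[(Z-\kappa_1)^+\,|\,2M]\le p^nM,\\
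&K&&\text{with }K>M/p^n\text{ and }p^{n-1}K/2>\kappa_1,\\
&\kappa_2<\infty&&\text{with }P(\kappa_2,K)\ge K/2,\\
&\ell>0&&\text{with }2\ell<M\text{ and }2\ell<E[(Z-\kappa_2)^+\,|\,0].
\end{align*}
Call a signal \emph{low} if it lies in $[\ell,2\ell]$, \emph{middle} if it lies in $[M,2M]$, and \emph{high} if it lies in $[K,2K]$. Take a smooth positive density on $[\ell,2K]$ that gives probability $p$ to low signals, $p$ to high signals, $p^n$ to the two gaps together, and the rest to middle signals. An equilibrium exists by Lemma~\ref{lem:exist}. Fix any equilibrium.

\emph{Step 2: low and high types.} Almost surely the winner has $P\ge0$, since a bid that wins with positive probability at a loss is worse than an infinite strike. Low types have $P(\kappa_2,v)<0$. So when all bidders are low, the winning strike exceeds $\kappa_2$ almost surely, and hence all strikes do. By independence, the low types of each bidder almost surely bid strikes above $\kappa_2$.

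A high type who bids $\kappa_2$ thus obtains at least $p^{n-1}K/2>\kappa_1$. A strike of at most $\kappa_1$ yields less than $\kappa_1$. Hence high types almost surely bid strikes above $\kappa_1$.

\emph{Step 3: middle types beat high types.} Let bidder $i$ have a middle signal $v$ and bid an optimal strike $\kappa$. We claim that a high type then wins with probability at most $p^n$. If $\kappa\le\kappa_1$, this probability is zero by Step~2. If $\kappa>\kappa_1$, let $Q$ be the probability that all rival strikes exceed $\kappa_1$, and let $q$ be the probability that $i$ wins. A win by $i$ and a win by a high type are disjoint events, and almost surely each requires all rival strikes to exceed $\kappa_1$. So a high type wins with probability at most $Q-q$. Since $i$ could bid $\kappa_1$,
\[
qv\ge qP(\kappa,v)\ge QP(\kappa_1,v)\ge Q(1-p^n)v ,
\]
and $Q-q\le p^n$, as claimed.

\emph{Step 4: surplus.} The winner's signal can exceed $2M$ in only three events. Some signal lies in a gap, which has probability at most $np^n$. No signal is middle, which has probability at most $(3p)^n$. Or some signal is middle and a high type wins, which has probability at most $np^n$ by Step~3. Expected surplus is therefore at most
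\[
2M+2K(3^n+2n)p^n\le2(3^n+2n+1)Kp^n .
\]
Revenue is no larger, since payoffs are non-negative. On the other hand, $EV_{(1)}\ge pK$ and $EV_{(2)}\ge p^2K$. Part (a) follows for small $p$, whatever the value of $M$.

\emph{Step 5: equity.} In the first-price auction with equity, $D_t+X$ is a multiple of $z$ and $\ip{D_t}{\pi_t}=0$, so $D_t=Xz/(X+v_t)-X$. By Lemma~\ref{lem:rent}, total expected rent is
\[
E\Big[\frac{X\,(V_{(1)}-V_{(2)})}{X+V_{(2)}}\Big]\le\frac XM\,EV_{(1)}+E\big[V_{(1)}\mathbf 1_{\{V_{(2)}<M\}}\big]\le\Big(\frac XM+2np\Big)EV_{(1)} .
\]
For the last inequality, bound $V_{(1)}\mathbf 1_{\{V_{(2)}<M\}}$ by $\sum_iV_i\mathbf 1_{\{V_j<M\text{ for all }j\ne i\}}$, and use independence and $\Pr(V_j<M)\le2p$. Taking $p$ small and $M$ large proves (b) for equity. The other two auctions raise at least as much, by Theorems~\ref{thm:nps} and~\ref{thm:main}.
\end{proof}

\begin{remark}[Best and worst]
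Every increasing equilibrium of every auction raises at least $EV_{(2)}$. Indeed, since securities are non-decreasing,
\[
U(T)-U(t)\le\ip{W_T}{\pi_T-\pi_t}\le G(T)(v_T-v_t)\qquad\text{for }t<T.
\]
Hence $U(T)\le\int_0^TG(t)\,dv_t$, which is the rent in a cash auction. This applies to the first-price auction with debt, the worst mechanism in the ranking of DKS. For $n\ge3$, Theorem~\ref{thm:collapse} thus gives environments in which their best mechanism raises an arbitrarily small fraction of the revenue of their worst. Cash bids admit no such loss of surplus: with independent values, a first-price cash auction realizes at least the fraction $1-1/e$ of the first-best surplus in every equilibrium \citep{SyrgkanisTardos2013}.
\end{remark}

\section{Concluding remarks}

Steep securities reduce the rents of the winner, and when the winner's own bid sets his payment they can also discourage the best bidders from competing. Assumption~C rules out the second effect. Under likelihood ratios alone it limits the choice of securities in first-price auctions, where net profit shares are the best regular design that is always efficient. It also changes the choice of format: among robustly efficient auctions, call options remain the best securities, but the strike should be set by the runner-up. We have not determined the best efficient mechanism for a seller who knows the environment when Assumption~C fails, nor the best robustly efficient auction when signals are affiliated. The second problem may be accessible to the method of Lemma~\ref{lem:test}, whose main requirement is that the bids below a type do not depend on the types above him.

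\end{document}
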